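# Exact Learning Curves for Mutual Information Maximization with Finely Quantized Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Following Becker and Hinton, two perceptrons are trained to maximize the empirical mutual information of their outputs. Their $N$-dimensional standard Gaussian inputs are coupled through one hidden direction each, by a bounded density ratio unknown to the learner. I derive the learning curves rigorously for $\alpha N$ examples with $\alpha>2$, when the students have $K$ equally spaced output classes of vanishing width and $K=o(\sqrt N)$. The information on the training set diverges. Nevertheless, for all but countably many $\alpha>2$, the maximizer has the same overlap with the teacher, up to sign, as a sample from the Bayesian posterior. At these $\alpha$ it learns whenever any procedure can, and it then also recovers the unknown coupling.

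## I. Introduction

When two signals have a common cause, each can stand in for the teacher that is missing in unsupervised learning. Becker and Hinton [1] turned this into a learning rule: feed the signals to two networks and maximize the mutual information of the outputs. No model of the dependence is needed. But the information must be estimated from examples, and the networks are rewarded for accidental dependencies in the training set as much as for real ones.

The cost of this generality was studied by Urbanczik [2] for perceptrons with two or three output classes. His replica symmetric calculation predicts long phases in which nothing is learned. In one example the structure is found only after $22.3$ examples per input dimension. He expected more classes to slow convergence further, and he did not expect the number of classes in the data to be inferred automatically. He also noted that replica symmetry is broken in many of his scenarios, so that the true curves remained unknown.

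Here I solve the problem for many narrow classes of equal width, when there are more examples than weights. Over-fitting is then extreme, since almost all of the measured information is spurious. But its effect on the weights is that of thermal noise at the Bayesian temperature. Apart from countably many sample ratios, the learning curve is that of a posterior sample drawn with full knowledge of the dependence.

Several lines of work are related. Kinney and Atwal [3] connect information maximization to likelihood in the large data limit, where over-fitting plays no role. For sample sizes proportional to the dimension, Bickel, Kur and Nadler [4] and Montanari and Zhou [5] bound the spurious structure in projections of pure noise. The entropy bound of [5] has the same leading logarithm as Theorem 1 below, but it leaves open the term of order one, and this term decides what is learned. For jointly Gaussian signals, Du, Hu and Lepsveridze [6] reach the optimal threshold by a spectral method that needs no parameters. The Bayesian benchmark is of a type familiar from [7,8], and it is rigorous for related models [9–11]. The new result is that plain maximization of the mutual information attains this benchmark.

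I first describe the model and the mechanism, then state the results and apply them to the scenarios of [2]. The proofs are in the appendix.

## II. General Characteristics

Let $\gamma$ denote the standard Gaussian density in any dimension. A *link* is a bounded measurable function $\rho\ge0$ on $\mathbb R^2$ such that $\rho\gamma$ is a probability density with standard Gaussian marginals. The teacher $B=(B_1,B_2)$ consists of two independent uniformly distributed unit vectors in $\mathbb R^N$. Given $B$, the $m$ examples are independent with density

$$p(x_1,x_2)=\rho(B_1\cdot x_1,B_2\cdot x_2)\,\gamma(x_1)\gamma(x_2).\tag{1}$$

The teachers of [2] are the special case

$$\rho(y_1,y_2)=\mathbf 1\{\tau(y_1)=\tau(y_2)\}/z_{\tau(y_1)},\tag{2}$$

where $\tau$ divides the line at biases $\kappa^k$ into finitely many intervals of Gaussian measure $z_k$.

The training set $\mathbb D$ is a pair $X=(X_1,X_2)$ of $m\times N$ matrices with rows $x_i^\mu$. A student is a pair $J=(J_1,J_2)$ of unit vectors. Operations on pairs act componentwise, so the student's fields are $XJ=(X_1J_1,X_2J_2)\in(\mathbb R^2)^m$. For even $K$, the outputs are

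$$\sigma_i(x_i)=\sum_{k=1}^{K-1}\Theta\big(J_i\cdot x_i-(k-K/2)\delta\big).\tag{3}$$

Up to a shift, this is $\lfloor J_i\cdot x_i/\delta\rfloor$ clipped to $K$ values. In contrast to [2], the biases are fixed. The empirical frequencies of the output pairs form a $K\times K$ *table*, and $I(\mathbb D,J)$ is its mutual information in nats.

A learner who knows $\rho$ can form the partition function

$$Z=\int dJ\prod_{\mu=1}^m\rho(J_1\cdot x_1^\mu,J_2\cdot x_2^\mu),\tag{4}$$

where $dJ$ is the uniform probability measure. The corresponding Gibbs average $\langle\cdot\rangle$ is the posterior. In expectations, $B$ may be exchanged with an independent posterior sample (the Nishimori identity).

Two elementary facts connect $I$ and $Z$. First, $Z$ is the density of $\mathbb D$ relative to independent Gaussian inputs. Write $E_0$ for the expectation over the latter. For any statistic $W\ge0$,

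$$\mathrm{Prob}[W>NZ\,E_0W]=E_0\big[Z\,\mathbf 1\{W>NZ\,E_0W\}\big]\le1/N.\tag{5}$$

Second, suppose that $m$ output pairs are drawn independently from a product distribution $\pi$. A table $t$ then has probability at most $e^{-m\,\mathrm{KL}(t\|\pi)}\le e^{-mI(t)}$. Counting tables gives

$$E\,e^{mI}\le\binom{m+K^2}{K^2}.\tag{6}$$

These facts suggest a picture, which is only heuristic at this stage. For small $\delta$, even a small region of weight space produces a huge number of labelings of the training set, proportional to its volume. Each labeling has a chance of about $e^{-m\Delta}$ to show spurious information $\Delta$. As in the random energy model [12], the best of them gains the logarithm of their number. So regions compete through $mI+\ln(\text{volume})$, which is a free energy at temperature one. Sampling by maximizing a randomly perturbed objective is a known device [13]. Here over-fitting supplies the perturbation.

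## III. Statistical Physics

Throughout, $\rho$ is a fixed link and $N\to\infty$ with

$$\frac mN\to\alpha,\qquad\delta\to0,\qquad\ln\frac1\delta\le K\delta\le\frac1\delta,\qquad K=o(\sqrt N).\tag{7}$$

For instance, one may take $\delta=K^{-1/2}$ and let $K$ grow arbitrarily slowly. I write $o_P(1)$ for a quantity that tends to zero in probability.

For $q\in[0,1]^2$ and independent standard Gaussians $\xi_i$, set

$$\rho_q(y)=E\,\rho\big(\sqrt{q_1}\,y_1+\sqrt{1-q_1}\,\xi_1,\ \sqrt{q_2}\,y_2+\sqrt{1-q_2}\,\xi_2\big),\qquad\Psi(q)=\int\gamma\,\rho_q\ln\rho_q,\tag{8}$$

$$\phi(\alpha)=\max_{q\in[0,1)^2}\Big\{\alpha\Psi(q)+\frac12\sum_i\big(q_i+\ln(1-q_i)\big)\Big\}.\tag{9}$$

Call $\alpha$ *regular* if the maximizer $q^*$ is unique. The Bayesian benchmark is as follows.

**Proposition 1.** *For every $\alpha>0$, $N^{-1}\ln Z=\phi(\alpha)+o_P(1)$. All but countably many $\alpha$ are regular. For regular $\alpha$, a posterior sample $J$ satisfies $|J_i\cdot B_i|=q_i^*+o_P(1)$.*

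Absolute values are needed because $\rho$ may have reflection symmetries.

A *learning rule* $\hat J$ is a student computed from $\mathbb D$ and independent randomness. For any rule, regular $\alpha$ and every $k$,

$$E(\hat J_i\cdot B_i)^{2k}=E\,\hat J_i^{\otimes2k}\cdot\langle J_i^{\otimes2k}\rangle\le\big(E\langle(J_i\cdot B_i)^{2k}\rangle\big)^{1/2}\to(q_i^*)^k.$$

Hence, even if $\rho$ is known,

$$(\hat J_i\cdot B_i)^2\le q_i^*+o_P(1).\tag{10}$$

The first result gives the information achieved on the training set.

**Theorem 1.** *Assume (7) with $\alpha>2$. Then*

$$\frac mN\max_JI(\mathbb D,J)=s+\phi(\alpha)+o_P(1),\qquad s=2\ln\frac{\sqrt{2\pi}}{\delta}+2\alpha\ln\alpha-2(\alpha-1)\ln(\alpha-1).\tag{11}$$

The divergent term $s$ does not depend on the link. What remains after subtracting it is the log evidence per dimension of the true model, which the students were never told.

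The second result says what the students learn.

**Theorem 2.** *Assume (7) with $\alpha>2$ regular. Let $\hat J$ be any learning rule with $I(\mathbb D,\hat J)\ge\max_JI(\mathbb D,J)-o_P(1)$. Then*

$$|\hat J_i\cdot B_i|=q_i^*+o_P(1),\qquad i=1,2.\tag{12}$$

*If $q^*\ne0$, then for suitable random signs $\varsigma_1,\varsigma_2$ the empirical distribution of the points $(\varsigma_1\hat J_1\cdot x_1^\mu,\ \varsigma_2\hat J_2\cdot x_2^\mu)$ converges weakly, in probability, to $\rho\gamma$.*

Posterior samples can be averaged to reach the bound (10) [7]. The same holds for information maximizers. Put $X^{(0)}=X$ and $X^{(l+1)}=\sqrt\theta\,X^{(l)}+\sqrt{1-\theta}\,\Xi^{(l)}$, with independent standard Gaussian matrices $\Xi^{(l)}$. Let $J^{(l)}$ maximize the mutual information on $X^{(l)}$. Let $\bar J_i$ be a leading unit eigenvector of $k^{-1}\sum_{l<k}J_i^{(l)}J_i^{(l)T}$.

**Theorem 3.** *Assume (7) with $\alpha>2$ regular, and let $\varepsilon>0$. If $k$ is large enough, then for all $\theta<1$ close enough to $1$, outside a countable set,*

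$$\mathrm{Prob}\big[(\bar J_i\cdot B_i)^2\ge q_i^*-\varepsilon\big]\to1.$$

The upper bound in Theorem 1 combines (5) and (6) with a sharp count of labelings. For the lower bound I construct students whose output pairs lie on a sparse lattice. Theorem 2 rests on a test of whether the inputs look like pure noise in the directions orthogonal to $J$. The teacher passes this test, and a student who fails it loses a fixed amount of information. Passing the test turns out to fix the overlap.

## IV. Learning Curves

The simplest case is the random map problem $\rho=1$. Here $\phi=0$, and Theorem 1 gives the spurious information up to $o_P(1)$.

For other links, let $\alpha_c=\sup\{\alpha:\phi(\alpha)=0\}$. Below $\alpha_c$ the only maximizer in (9) is $q=0$, and by (10) no procedure learns anything. Above $\alpha_c$ both components of any maximizer are positive, since $\Psi$ vanishes when $q_1q_2=0$. They solve

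$$\frac{q_i}{1-q_i}=2\alpha\,\partial_i\Psi(q).\tag{13}$$

So at regular $\alpha>2$, mutual information maximization learns exactly when learning is possible. This also holds if the transition is of first order, or if the two signals are uncorrelated.

If the teacher fields have correlation $c_\rho=\int y_1y_2\,\rho\gamma\ne0$, there is a simple bound on $\alpha_c$. The quantity $\Psi(q)$ is the mutual information of a pair with standard Gaussian marginals and correlation $c_\rho\sqrt{q_1q_2}$. The jointly Gaussian pair has the largest entropy, so $\Psi(q)\ge c_\rho^2q_1q_2/2$. Expanding (9) for small $q_1=q_2$ gives $\alpha_c\le c_\rho^{-2}$. This bound is the threshold found in [6] for jointly Gaussian signals.

For the teachers (2), $c_\rho=\sum_k(\gamma(\kappa^k)-\gamma(\kappa^{k+1}))^2/z_k$, where the outermost biases are $\pm\infty$. The three scenarios of [2] compare as follows.

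| Teacher biases | Many classes: positive overlap at every regular $\alpha$ above | True number of classes: prediction of [2] |
|---|---|---|
| $1$ | $5.20$ | no overlap until $22.3$ |
| $0.5$ | $2.97$ | overlap from $3.0$, steady convergence from $11.1$ |
| $\pm1.21$ | $2.37$ | no overlap until $9.4$, even with regularization |

In the first and third scenarios, students with far too many classes start to learn from about a quarter of the examples, or fewer, predicted for students with the correct number.

The second part of Theorem 2 bears on the number of classes. For (2), the density $\rho\gamma$ consists of one diagonal block for each teacher class. The maximizer's table is very irregular on the scale of single entries. But after coarse graining it converges to these blocks, up to reflections. The limit thus displays the number of teacher classes and their biases at finite $\alpha$, while the weight vectors are still only partly known.

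## V. Conclusion

For finely quantized perceptrons with Gaussian inputs, at regular $\alpha>2$, the generality of Becker and Hinton's procedure costs nothing relative to posterior sampling. The learning curve is given exactly by the replica symmetric expression (9). The dependence is recovered whenever the overlap is positive, and averaging over noisy copies of the data comes arbitrarily close to the optimal overlap.

The analysis has limits. The condition on $\alpha$ cannot be dropped from Theorem 1: the entropy of one output is at most $\ln(1/\delta)+O(1)$, so (11) fails for $\alpha<2$. The results are asymptotic in $K$, and convergence may be slow. They do not cover adaptive biases, and they neither confirm nor contradict the predictions of [2] for two or three classes. Finally, they concern global maximization and give no efficient way of carrying it out.

## Appendix

"With high probability" (w.h.p.) means with probability tending to one. Positive constants $C,c$ may change from line to line and may depend on parameters fixed before $N\to\infty$. I write $L=\ln(1/\delta)$. By (7), $\ln K\le2L$, and $\delta\ge N^{-1/2}$ for large $N$. Each $X_i$ by itself is a standard Gaussian matrix, so $\|X_i\|\le C\sqrt N$ w.h.p. Apart from the probe of Part B, notation is local to each part.

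### A. Proof of Proposition 1

The free energy is computed by the Hamilton–Jacobi method of [10,11].

**Properties of $\Psi$.** Let $\ell(t)=t\ln t$. The map $q\mapsto\rho_q$ is continuous in $L^1(\gamma)$, so $\Psi$ is continuous on $[0,1]^2$. Put $M(q,w)=E\rho(w+\sqrt{1-q}\,\xi)$, and evaluate it at independent Brownian motions $w_i$ at times $q_i$. Then $\Psi=E\ell(M)$. Itô's formula and Cauchy–Schwarz give

$$0\le\partial_i\Psi=\tfrac12E\big[(\partial_{w_i}M)^2/M\big]\le C/(1-q_i).$$

The pair $(\partial_{w_i}M,M)$ is a martingale in each time parameter, and $x^2/y$ is convex. So $\partial_i\Psi$ is nondecreasing in both $q_1$ and $q_2$. For $a\ge0$ and $r\in[0,\infty)^2$ define

$$U(a,r)=\max_q\Big\{a\Psi(q)+\frac12\sum_i\big(r_iq_i+q_i+\ln(1-q_i)\big)\Big\}.$$

The objective is supermodular. Hence the maximizers are closed under componentwise maxima, and the largest is nondecreasing in $r$ [14]. Wherever $U$ is differentiable, $2\nabla_rU$ is the maximizer and $\partial_aU=\Psi(2\nabla_rU)$.

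If $\alpha$ is not regular, there are distinct maximizers $q\le q'$ of (9). The entropic term is strictly decreasing, so $\Psi(q)<\Psi(q')$ and the convex function $\phi$ has a kink. This happens only countably often.

Write $\rho^\theta=\rho_{(\theta,\theta)}$. For this link, $\Psi(q)$ is replaced by $\Psi(\theta q)$, which is convex in $\theta$. By stationarity, the slope of the objective in $\theta$ at a maximizer is $\sum_iq_i^2/(2\theta(1-q_i))$. So, by the same argument, a given $\alpha$ is regular for $\rho^\theta$ for all but countably many $\theta$.

**Side information.** Reveal also $Y_i=\sqrt{r_iN}B_i+g_i$, with standard Gaussian $g_i$. This multiplies the integrand in (4) by $\exp\sum_i(\sqrt{r_iN}\,Y_i\cdot J_i-r_iN/2)$. Let $F_N(m/N,r)=N^{-1}E\ln Z$, interpolated linearly in the first argument. A new example has conditional density $p\gamma$, where $p(x)=\langle\rho(J_1\cdot x_1,J_2\cdot x_2)\rangle$. This observation and Gaussian integration by parts give

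$$E\ln Z_{m+1}-E\ln Z_m=E\int\ell(p)\gamma,\qquad2\partial_{r_i}F_N=Q_i:=E|\langle J_i\rangle|^2.\tag{A1}$$

By Jensen's inequality both quantities increase with the available information, hence with $m$, $r_1$ and $r_2$.

Deleting one example changes $\ln Z$ by an amount with second moment $E\int p(\ln p)^2\gamma\le C$. Apply the Efron–Stein and Gaussian Poincaré inequalities given $B$. The conditional mean does not depend on $B$, so

$$\mathrm{Var}\ln Z\le CN.\tag{A2}$$

**Concentration of the overlap.** Put $t=\sqrt{r_i}$ and $f(t)=N^{-1}\ln Z+t^2/2$. With $\mathcal L=g_i\cdot J_i/\sqrt N+2tB_i\cdot J_i$,

$$f'=\langle\mathcal L\rangle,\qquad f''=N\big\langle(\mathcal L-\langle\mathcal L\rangle)^2\big\rangle+2\langle B_i\cdot J_i\rangle.$$

So the mean thermal variance of $\mathcal L$ has integral $O(1/N)$ over bounded intervals of $t$. Also $f+t^2$ is convex. Bounding its derivative by difference quotients and using (A2) gives $\int E|f'-Ef'|\,dt\to0$. Thus $\mathcal L$ concentrates, on average over $t$.

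Now $\mathcal L=Y_i\cdot J_i/\sqrt N+tB_i\cdot J_i$. By the Nishimori identity, the first term has the law of $Y_i\cdot B_i/\sqrt N=t+o_P(1)$. Therefore $E\langle(B_i\cdot J_i-Q_i)^2\rangle\to0$ on average over any bounded box of $r$, uniformly in $m\le CN$.

The moment $\int p^k\gamma$ is the Gibbs average of a continuous function of the overlaps of $k$ replicas. Continuity follows by approximating $\rho$ in $L^1(\gamma)$ by bounded continuous functions. When the overlaps concentrate, these moments approach those of $\rho_Q$. Polynomial approximation of $\ell$ then gives

$$E\int\ell(p)\gamma-\Psi(Q)\to0.\tag{A3}$$

The increments of $Q_i$ in $m$ sum to at most one. Consequently $e_N=\partial_aF_N-\Psi(2\nabla_rF_N)\to0$ locally in $L^1$.

**The free energy.** Laplace's method gives $F_N(0,r)\to\frac12\sum_i(r_i-\ln(1+r_i))=U(0,r)$. First replace $\rho$ by $\rho^\theta$ with $\theta<1$, so that $\nabla\Psi$ is bounded. Then $D=F_N-U$ satisfies almost everywhere

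$$\partial_aD=V\cdot\nabla_rD+e_N,\qquad V=2\int_0^1\nabla\Psi\big(2\lambda\nabla_rF_N+2(1-\lambda)\nabla_rU\big)\,d\lambda.$$

Here $0\le V_i\le C_0$, and $V_i$ is nondecreasing in $r_i$. Integration by parts therefore bounds $\int_0^bV_i\,\partial_{r_i}|D|\,dr_i$ by $C_0$ times the value of $|D|$ at $r_i=b$. On the shrinking square $[0,b_0-C_0a]^2$, the motion of the boundary compensates these terms, and

$$\frac d{da}\int|D|\,dr\le\int|e_N|\,dr.$$

So $F_N\to U$ locally in $L^1$. The convergence is locally uniform because the functions are uniformly Lipschitz.

To remove the smoothing, change the link of one example at a time. The first identity in (A1) also holds for mixed training sets. So each step changes $E\ln Z$ by at most $\omega(\|\rho-\rho^\theta\|_{L^1(\gamma)})$, where $\omega$ is a concave modulus of continuity of $\ell$. Letting $\theta\to1$ proves $F_N\to U$ for $\rho$. With (A2), this is the first claim.

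**The overlap at $r=0$.** Let $\alpha$ be regular. The maximizers defining $U(\alpha,r)$ tend to $q^*$ as $r\to0$, and $F_N$ is convex in each $r_i$. So we can choose $r^{(N)}\to0$ slowly such that, with this side information, $J_i\cdot B_i\to q_i^*$ in probability.

The moments $E\langle(J_i\cdot B_i)^{2k}\rangle=E|\langle J_i^{\otimes2k}\rangle|^2$ increase with information. Hence without side information

$$|J_i\cdot B_i|\le q_i^*+o_P(1).\tag{A4}$$

This finishes the proof if $q^*=0$. Otherwise $\Psi(q^*)>0$, so $q_1^*q_2^*>0$ and $\rho$ is not constant. Let $c_{jk}$ be its orthonormal Hermite coefficients. Since the marginals are Gaussian, $c_{jk}\ne0$ for some $j,k\ge1$.

Let $p$ and $p'$ be the predictive ratios at $r=0$ and at $r^{(N)}$. Both $E\int\ell(p)\gamma$ and $E\int\ell(p')\gamma$ tend to $\Psi(q^*)$. For the first this follows from convexity of $F_N$ in $a$, and for the second from (A3). As $p=E[p'\mid\mathbb D]$ and $\ell''\ge1/\sup\rho$, we get $E\int(p-p')^2\gamma\to0$. Thus, at $r=0$,

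$$\sum_{j,k}c_{jk}^2\,E\big\langle(J_1\cdot B_1)^j(J_2\cdot B_2)^k\big\rangle=E\int p^2\gamma\to\sum_{j,k}c_{jk}^2(q_1^*)^j(q_2^*)^k.$$

By (A4), no term on the left asymptotically exceeds its counterpart on the right. So every term converges, and this forces equality in (A4). ∎

### B. The upper bound

Fix $\theta\in(0,1)$, and let $\Xi$ be an independent pair of standard Gaussian matrices. Split the data, as in [15], into

$$\tilde X=\sqrt\theta\,X+\sqrt{1-\theta}\,\Xi,\qquad\check X=\sqrt{1-\theta}\,X-\sqrt\theta\,\Xi.$$

A *probe* consists of:

- a fixed frequency $t\in\mathbb R^2$;
- an independently chosen set $T$ containing a fixed positive fraction of the examples;
- unit vectors $g_i\in\mathbb R^m$ and $b_i\in\mathbb R^N$ computed from $\tilde X$;
- unit vectors $b_i^\circ\in\mathbb R^N$ computed from the rows of $\tilde X$ outside $T$.

Independent randomness may be used. Put $v_i=\check X_i^Tg_i/\sqrt N$ and $\omega_i^\mu=b_i^\circ\cdot\tilde x_i^\mu$. For a student $J$, let $v_i^\perp$ be the part of $v_i$ orthogonal to $J_i$, and let $a_i=\sqrt\theta\,b_i^\circ\cdot J_i$. Define

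$$\Delta(J)=\sum_i\Big(\big||v_i^\perp|-1\big|+|v_i^\perp\cdot b_i|\Big)+\Big|\frac1{|T|}\sum_{\mu\in T}\Big(e^{\mathrm i\,t\cdot\omega^\mu}-\prod_ie^{\mathrm i\,t_ia_iJ_i\cdot x_i^\mu-t_i^2(1-a_i^2)/2}\Big)\Big|.$$

Suppose that $J$ and $XJ$ are fixed, and that the inputs are independent standard Gaussians in the directions orthogonal to $J_i$. Then, given $\tilde X$, the vector $\sqrt Nv_i^\perp$ is standard Gaussian on $J_i^\perp$. Given $T$ and $b^\circ$, the terms of the last sum are independent, bounded and centered. So for each $\eta>0$ there is $c_\eta>0$ such that, for large $N$ and uniformly in $J$ and $XJ$,

$$\mathrm{Prob}[\Delta(J)>\eta/2]\le e^{-2c_\eta N}.\tag{B1}$$

Call $J$ *rejected* if $\mathrm{Prob}[\Delta(J)>\eta\mid\mathbb D]\ge\eta$.

**Lemma.** *Assume (7) with $\alpha>2$. Then $(m/N)\max_JI\le s+\phi+o_P(1)$. For each probe and $\eta>0$ there is $c>0$ such that, w.h.p., every rejected $J$ has $(m/N)I(\mathbb D,J)\le s+\phi-c$.*

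*Proof.* Fix a small $r>0$, and let $\mathcal B$ be the ball of radius $r$ in $\mathbb R^N$. The constants $C$ below do not depend on $r$.

**Volume of a thickened cell.** For a compact convex $\mathcal K\subset\mathbb R^m$, adding one edge of a cube at a time gives

$$\mathrm{vol}([0,\delta]^m+\mathcal K)=\sum_{S\subset\{1,\dots,m\}}\delta^{m-|S|}\,\mathrm{vol}_{|S|}(\mathcal K_S),\tag{B2}$$

where $\mathcal K_S$ is the projection onto the coordinates in $S$. A Gaussian $k\times N$ matrix with $k\le N$ maps the unit ball onto an ellipsoid of mean volume at most

$$\frac{\pi^{k/2}}{\Gamma(k/2+1)}\Big(\frac{N!}{(N-k)!}\Big)^{1/2}\le(2\pi)^{k/2}\binom Nk.$$

As $m\ge2N$, the mean of (B2) for $\mathcal K=X_i\mathcal B$ is at most $\delta^m\binom mN(1+\sqrt{2\pi}\,r/\delta)^N$. So w.h.p.

$$\|X_i\|\le C\sqrt N,\qquad\mathrm{vol}([0,\delta]^m+X_i\mathcal B)\le\delta^mr^Ne^{Ns/2+o(N)},\qquad i=1,2.\tag{B3}$$

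**First moment.** Say that $J$ realizes $u\in\mathbb Z^{2m}$ if $\lfloor XJ/\delta\rfloor=u$. Write $I(u)$ for the information of the clipped labels. Let $W$ be the indicator of (B3) times the sum of $e^{mI(u)}$ over all realized $u$.

Put $\lambda=\sqrt{1-r^2}$. Call $J$ and $J^0$ neighbors if both products $J_i\cdot J_i^0$ lie in $[\lambda,\lambda+\delta N^{-2}]$. The neighbors of any $J$ have measure $r^{2N}e^{o(N)}$. Therefore

$$W\le r^{-2N}e^{o(N)}\int dJ^0\sum_ue^{mI(u)}\,\mathbf 1\{\text{(B3) holds and a neighbor of }J^0\text{ realizes }u\}.$$

Fix $J^0$ and $u$, and write $X_i=y_iJ_i^{0T}+G_i$ with $G_iJ_i^0=0$. Under $E_0$, the vector $y$ is standard Gaussian and independent of $G$. On the indicated event, $|y|\le C\sqrt N$, $|y-\delta u|\le Cr\sqrt N$, and

$$\lambda y_i\in\delta u_i+[-\delta/N,\delta+\delta/N]^m+G_i\mathcal B.$$

Since $G_i\mathcal B\subset X_i\mathcal B$, the volume bound in (B3) also holds for $G_i$. For such $G$, the admissible $y$ have volume at most $\delta^{2m}r^{2N}e^{N(s+Cr+o(1))}$. Their Gaussian density is at most $e^{CrN}\delta^{-2m}\pi(u)$, where $\pi$ is the law of $\lfloor y/\delta\rfloor$. By (6) and (7), $\sum_u\pi(u)e^{mI(u)}=e^{o(N)}$. Hence

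$$E_0W\le e^{N(s+Cr+o(1))}.\tag{B4}$$

Now (5), Proposition 1 and $r\to0$ prove the first claim.

**Rejected students.** Restrict the sum defining $W$ to those $u$ realized by a rejected $J$. Suppose that (B3) holds and that such a $J$ is a neighbor of $J^0$. Put

$$X_i'=\delta u_iJ_i^{0T}+G_i,\qquad\Xi'=\Xi+\sqrt{\theta/(1-\theta)}\,(X-X').$$

Replacing $(X,\Xi)$ by $(X',\Xi')$ leaves $\tilde X$, and hence the probe, unchanged. It changes $X$, $\Xi$ and $\check X$ by at most $Cr\sqrt N$ in Frobenius norm. If we also replace $J$ by $J^0$, then $\Delta$ changes by at most $Cr$ whenever $\|\Xi_i\|\le C\sqrt N$.

By Cauchy–Schwarz, translating a set of standard Gaussian measure $p$ by a vector $h$ leaves measure at least $p^2e^{-|h|^2}$. So for small $r$, the data $X'$ satisfy

$$\mathrm{Prob}[\Delta(J^0)>\eta/2\mid X']\ge(\eta/2)^2e^{-Cr^2N}\ge e^{-c_\eta N}.$$

Given $J^0$ and $u$, this is a property of $G$ alone. By (B1) and Markov's inequality it has probability at most $e^{-c_\eta N}$. So (B4) gains this factor. Choose $r$ with $Cr<c_\eta/2$ and apply (5) again. ∎

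### C. The lower bound in Theorem 1

Condition on $B$. By rotation invariance this does not change the law of $\max I$ or of $Z$. Fix $\varepsilon\in(0,1)$ and put $I_0=\Psi(1,1)$.

**Reserving one direction.** Choose unit vectors $e_i\perp B_i$. Let $A_i$ be the restriction of $X_i$ to $e_i^\perp\simeq\mathbb R^n$, where $n=N-1$. The vector $\zeta=(\varepsilon/\delta)Xe$ is independent of $A$ and has independent Gaussian entries.

Let $R=\sqrt{1-\varepsilon^2}/\delta$, and let $\mathcal W$ be the set of $w\in\mathbb R^{2n}$ with $R\le|w_i|\le R+N^{-2}$. To $w\in\mathcal W$ associate the student $J_i=\sqrt{1-\varepsilon^2}\,w_i/|w_i|+\varepsilon e_i$. If $\|A_i\|\le C\sqrt N$, then in each coordinate

$$XJ/\delta=Aw+\zeta+O(1/N).\tag{C1}$$

Generate $A$ from an identically distributed $A^0$ as follows. Along $B_i$ the two agree. Orthogonally to $B_i$, put $A_i=\sqrt{1-L^{-26}}A_i^0+L^{-13}\Xi_i$ with fresh standard Gaussian $\Xi_i$. Then w.h.p. $\|A_i-A_i^0\|\le CL^{-13}\sqrt N$.

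**Directions with the right coarse table.** Consider students in dimension $n$ whose fields on $A^0$ satisfy two conditions: their empirical law is within Wasserstein-1 distance $L^{-2}$ of $\rho\gamma$, and $\sum_\mu\ln\rho\le mI_0+N^{2/3}$.

The teacher belongs to this set w.h.p. So w.h.p. the set has posterior mass at least $1/2$. By Proposition 1 its uniform measure is then at least $e^{N(\phi-\alpha I_0-o(1))}$.

Take the corresponding part of $\mathcal W$ and cut it into $O(\delta^{-2})$ pieces, on each of which both $w_i\cdot B_i$ vary by at most one. Let $\mathcal S$ be the largest piece. It depends only on $A^0$, and w.h.p.

$$\mathrm{vol}\,\mathcal S\ge(2\pi eR^2/N)^Ne^{N(\phi-\alpha I_0-o(1))}.$$

Let $V=\prod_i\sum_{|S|=n}|\det(A_i^0)_S|$, where $S$ runs over sets of rows. Each $\ln|\det|$ is a sum of independent logarithms of $\chi$ variables, with mean $\frac n2\ln(n/e)+o(N)$ and variance $O(\ln N)$. The inequality of arithmetic and geometric means gives w.h.p. $V\ge\binom mn^2(N/e)^Ne^{-o(N)}$.

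By the prime number theorem there is a prime $P$ with

$$\frac mN\ln P=s+\phi-\alpha I_0+\ln(1-\varepsilon^2)-\varepsilon+o(1).\tag{C2}$$

Thus $P=\delta^{-2N/m}e^{O(1)}$. Since $\alpha>2$, we have $\delta^{-c}\le P\le\delta^{c-1}$. The bounds above give w.h.p.

$$P^m\le e^{-\varepsilon N/2}\,V\,\mathrm{vol}\,\mathcal S,\qquad P^m\le(CN)^n\,\mathrm{vol}\,\mathcal S.\tag{C3}$$

**A sparse lattice.** Let $\Lambda=\{k\in\mathbb Z^2:k_1\equiv ak_2\bmod P\}$, and choose $a\in\{1,\dots,P-1\}$ by the usual argument for good lattice points [16]. There are $O(H\ln H)$ nonzero vectors with $\prod_i\max(1,|k_i|)\le H$. For $H<P$, each lies in $\Lambda$ for at most one $a$. So some $a$ excludes all of them for $H=cP/\ln P$.

Nonzero points of $\Lambda$ then have length at least $P^{1/3}$. An axis-parallel box with sides $M_1,M_2\ge1$ contains at most $C(1+M_1M_2L/P)$ points of $\Lambda$, as one sees by covering it with boxes of area at most $H$ and sides at least one.

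The torus $\mathbb T=(\mathbb R^2/\Lambda)^m$ has volume $P^m$. Since $P\mathbb Z^2\subset\Lambda$, Poisson summation gives the following fact.

(U) A vector of independent Gaussians with standard deviations at least $PL$ has, on $\mathbb T$, a density between $(1-\delta)^{2m}P^{-m}$ and $(1+\delta)^{2m}P^{-m}$.

**Position inside a cell.** On $(0,1)^{2m}$ define

$$f(\xi)=\big(V\,\mathrm{vol}\{w:\xi+A^0w\in[0,1]^{2m}\}\big)^{-1},$$

and put $f=0$ elsewhere. Then $\int f(\xi+A^0w)\,dw\le1/V$ for every $\xi$. Also $\int f=1$. Indeed, $V$ equals $\det(A^{0T}A^0)^{1/2}$ times the volume of the projection of the cube along the range of $A^0$. This follows from (B2), applied to the image of a large ball.

Shrink $f$ affinely onto $[1/L,1-1/L]^{2m}$ and add independent Laplace noise of scale $L^{-2}$ to each coordinate. The resulting density $\tilde f$ satisfies

$$\tilde f\le L^{4m},\qquad\mathrm{Lip}(\ln\tilde f)\le L^2\sqrt{2m},\qquad\int\tilde f(\xi+A^0w)\,dw\le e^{o(N)}/V.\tag{C4}$$

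Let $\Omega$ be the set of points within Euclidean distance $3L^{-2}\sqrt m$ of the shrunken cube, and put $g=\tilde f\,\mathbf 1_\Omega$. Markov's inequality gives $\int g\ge1/2$. Every $\xi\in\Omega$ has $|\xi|\le2\sqrt m$, and at most $36m/L^2$ of its coordinates lie outside $[1/(2L),1-1/(2L)]$.

**Second moment.** For $x\in\mathbb T$ put

$$\nu(x)=\frac1{\mathrm{vol}\,\mathcal S}\int_{\mathcal S}dw\sum_{z\in\Lambda^m}g(Aw+x-z).$$

Then $\int_{\mathbb T}\nu\ge1/2$, and

$$\int_{\mathbb T}\nu^2=\frac1{(\mathrm{vol}\,\mathcal S)^2}\int_{\mathcal S^2}\Gamma\big(A(w-w')\big)\,dw\,dw',\qquad\Gamma(y)=\sum_{z\in\Lambda^m}\int g(\xi)g(\xi+y-z)\,d\xi.$$

Split the integral according to $u=w-w'$, noting that $|u_i|\le3/\delta$.

*Far pairs: both $|u_i|\ge2PL^{14}$.* The part of $u_i$ orthogonal to $B_i$ has length at least $PL^{14}$. So (U) applies to $Au$ given $A^0$. As $\int_{\mathbb T}\Gamma\le1$, the conditional mean of this contribution is at most $(1+\delta)^{2m}P^{-m}$.

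In the other two ranges, bound the contribution by $(\mathrm{vol}\,\mathcal S)^{-1}\int\Gamma(Au)\,du$.

*Near pairs: both $|u_i|\le L^{10}$.* Only $z$ with $|z|\le CL^{10}\sqrt m$ contribute. With $\beta=P^{-1/3}$, their number is at most

$$e^{C\beta L^{20}m}\Big(\sum_{k\in\Lambda}e^{-\beta|k|^2}\Big)^m=e^{o(N)}.$$

By (C4), replacing $Au$ by $A^0u$ changes $\ln\tilde f$ by at most $Cm/L$. So each $z$ contributes at most $e^{o(N)}/V$ to $\int\Gamma\,du$. By (C3), near pairs contribute at most $P^{-m}$.

*Remaining pairs.* Put $M_i=\max(1,|u_i|)$ and $\Pi=M_1M_2$, so that $L^{10}\le\Pi\le6PL^{14}/\delta$. By (C4),

$$\Gamma(Au)\le L^{4m}\,\#\{z\in\Lambda^m:|Au-z|\le4\sqrt m\}\le(CL^4)^m\prod_\mu\sum_{k\in\Lambda}e^{-|(Au)^\mu-k|^2}.$$

Now average over $A$ without conditioning on $A^0$. The factors are independent. Since $\rho$ is bounded, each has mean at most

$$\frac C\Pi\sum_{k\in\Lambda}e^{-k_1^2/(3M_1^2)-k_2^2/(3M_2^2)}\le C\Big(\frac1\Pi+\frac LP\Big).$$

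There are $O(L^2)$ dyadic ranges of $(M_1,M_2)$, each of volume at most $(C\Pi/N)^n$. Hence

$$E\int\Gamma(Au)\,du\le N^{-n}(CL^4)^m\max_\Pi\big(\Pi^{n-m}+\Pi^n(L/P)^m\big).$$

The first term in the maximum is at most $L^{-5m}$. The second is at most $(P\delta)^n(CL)^{8m}$, which is smaller still. So w.h.p. the integral is at most $N^{-n}(C/L)^m$. By (C3), these pairs also contribute at most $P^{-m}$.

Altogether $P^m\int\nu^2\le e^{C\delta N}$ w.h.p. By Cauchy–Schwarz, $\nu$ is then positive on a fraction at least $e^{-C\delta N}$ of the torus. Fact (U) applies to $\zeta$, because $\varepsilon/\delta\ge PL$. So with probability at least $e^{-C\delta N}$, the norm bounds above hold and

$$Aw+\zeta=z+\xi\qquad\text{for some }w\in\mathcal S,\ z\in\Lambda^m,\ \xi\in\Omega.\tag{C5}$$

By (C1), the unclipped labels of this student equal $z^\mu$ on all but $O(m/L^2)$ examples.

**The resulting table.** Choose $w$ and $\xi$ in (C5) using only $A$, $A^0$ and the residue of $\zeta$ modulo $\Lambda^m$. Given these, the $z^\mu$ are independent. The probability of $z^\mu=k\in\Lambda$ is proportional to the value at $\delta k$ of the Gaussian density with width $\varepsilon$ and center $\delta(Aw-\xi)^\mu$. The empirical law of the centers is within Wasserstein-1 distance $O(L^{-2})$ of the law of $\sqrt{1-\varepsilon^2}\,y$, where $y\sim\rho\gamma$.

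For a density $h$ on $\mathbb R^2$, let $[h]$ give to $k\in\Lambda$ the mass of the cell $\delta(k+[0,P)\times[0,1))$. If $h$ is a mixture of Gaussians of width $\varepsilon$, integrating a bound on its gradient gives

$$\sum_{k\in\Lambda}\big|[h](k)-P\delta^2h(\delta k)\big|\le CP\delta.\tag{C6}$$

The same holds with the cell $[0,1)\times[0,P)$. Gaussian smoothing turns Wasserstein distance into total variation distance, at the cost of a constant factor. So the mean empirical law of the $z^\mu$ is within total variation $O(L^{-2})$ of $[h]$, for $h=\gamma\rho^{1-\varepsilon^2}$ in the notation of Part A.

All but $O(L^{-2})$ of this mass lies in the square $|\delta k|_\infty<L/2$, which contains at most $CK^2/P$ lattice points. There the mean sampling error in total variation is $O(K/\sqrt{Pm})=o(L^{-2})$. Thus, with conditional probability at least $1/2$, the student's table is within $O(L^{-2})$ of the clipped version of $[h]$.

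Two tables at total variation distance $d$ have joint and marginal entropies differing by $O(d\ln(K/d))$. So these errors change $I$ by $o(1)$.

Let $\mathsf H$ denote differential entropy. By the two versions of (C6), each marginal of $[h]$ is within $O(P\delta)$ of a quantized standard Gaussian. After clipping, its entropy is $L+\frac12\ln(2\pi e)+o(1)$. The joint entropy is at most $\mathsf H(h)-\ln(P\delta^2)+o(1)$, by dominated convergence, since $h$ is continuous and $h\le C\gamma$. Therefore

$$\max_JI\ge\ln P+\Psi(1-\varepsilon^2,1-\varepsilon^2)-o(1)\tag{C7}$$

with probability at least $e^{-C\delta N}$.

**Concentration.** Given $B$, the examples are independent. Apply the bounded differences inequality [17] to the Hamming distance from the event (C7). It shows that w.h.p. the training set can be brought into this event by changing $O(\sqrt\delta\,m)$ examples. This changes the information of every student by $O(\sqrt\delta L)=o(1)$. So (C7) holds w.h.p.

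Inserting (C2) and letting $\varepsilon\to0$ gives the lower bound. Together with the Lemma, this proves Theorem 1. ∎

### D. Proofs of Theorems 2 and 3

If $q^*=0$, Theorem 2 follows from (10), and Theorem 3 is trivial. So let $q^*\ne0$. The argument uses the fact that overlaps with the teacher can be read off from the data. For regularized regression estimators, an observation of this kind was made by Bellec [18].

**Choice of the probe.** The pair $\tilde X$ is a training set for the link $\rho^\theta$. Given $\theta$ near $1$, choose $\theta'<1$ near $1$ such that $\theta'\alpha$ is regular for $\rho^\theta$. The corresponding maximizer $\tilde q$ tends to $q^*$ as $\theta,\theta'\to1$, so its components are positive.

Let $T$ be the complement of a uniformly random set of $\lfloor\theta'm\rfloor$ examples. Let $b^\circ$ be a posterior sample given the rows of $\tilde X$ outside $T$. By Proposition 1, the numbers $a_i^B=\sqrt\theta\,b_i^\circ\cdot B_i$ satisfy $|a_i^B|\to\sqrt\theta\,\tilde q_i>0$ in probability.

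Take $j,k\ge1$ with $h_{jk}=\int H_j(y_1)H_k(y_2)\rho\gamma\ne0$, where the $H_j$ are the monic Hermite polynomials. Let $g_1$ vanish outside $T$ and be proportional to $H_{j-1}(\omega_1^\mu)H_k(\omega_2^\mu)$ on $T$. Define $g_2$ in the same way, lowering $k$ instead of $j$. For $\mu\in T$, conditioning on the teacher fields gives

$$E\big[(B_1\cdot\check x_1^\mu)H_{j-1}(\omega_1^\mu)H_k(\omega_2^\mu)\mid B,b^\circ\big]=\sqrt{1-\theta}\,(a_1^B)^{j-1}(a_2^B)^k\,h_{jk}.$$

By the law of large numbers, and the same calculation for $g_2$, w.h.p.

$$|v_i\cdot B_i|\ge c>0,\qquad i=1,2.\tag{D1}$$

**Comparing student and teacher.** By (B1), $\Delta(B)=o_P(1)$. By Theorem 1 and the Lemma, for every $\eta$ the student $\hat J$ is w.h.p. not rejected. So $\Delta(\hat J)=o_P(1)$ as well. Hence for both $J=B$ and $J=\hat J$,

$$(v_i\cdot J_i)^2=|v_i|^2-1+o_P(1),\qquad(v_i\cdot J_i)(J_i\cdot b_i)=v_i\cdot b_i+o_P(1).$$

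Apart from the error terms, the right-hand sides do not involve $J$. With (D1), it follows that for any unit vectors $b_i$ computed from $\tilde X$,

$$|\hat J_i\cdot b_i|=|B_i\cdot b_i|+o_P(1).\tag{D2}$$

**The overlap.** Taking $b=b^\circ$ gives $|\hat J_i\cdot b_i^\circ|\to\tilde q_i$ in probability. Let $\mathcal F$ be generated by $T$ and the rows of $\tilde X$ outside $T$. For $l=1,2$,

$$E(\hat J_i\cdot B_i)^{2l}-E(\hat J_i\cdot b_i^\circ)^{2l}=E\,\hat J_i^{\otimes2l}\cdot\Big(E[B_i^{\otimes2l}\mid\mathbb D]-E[B_i^{\otimes2l}\mid\mathcal F]\Big).$$

The information in $\mathcal F$ is a degraded version of $\mathbb D$. So the mean squared norm of the bracket is the difference of the mean squared norms of its two terms. By Proposition 1 this tends to $(q_i^*)^{2l}-\tilde q_i^{\,2l}$.

Letting $\theta,\theta'\to1$ shows that the second and fourth moments of $\hat J_i\cdot B_i$ tend to $(q_i^*)^2$ and $(q_i^*)^4$. This proves (12).

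**The link.** Let $\hat\chi$ be the characteristic function of the empirical law of the student's fields, and let $\chi$ be that of $\rho\gamma$. W.h.p. both have bounded Lipschitz constants, as do the empirical characteristic functions over $T$. Since $T$ is independent of $\mathbb D$ and $\hat J$, averaging over $T$ reproduces $\hat\chi$ up to $o_P(1)$, locally uniformly.

Compare the last terms of $\Delta(\hat J)$ and $\Delta(B)$. For every fixed $t$ this gives

$$\hat\chi(a_1t_1,a_2t_2)=\chi(a_1^Bt_1,a_2^Bt_2)+o_P(1),$$

where $|a_i|$ and $|a_i^B|$ have the same positive limit. Put $\varsigma_i=\mathrm{sign}(a_ia_i^B)$. Using all four sign patterns of $t$, we obtain $\hat\chi(\varsigma_1t_1,\varsigma_2t_2)\to\chi(t)$ in probability for every $t$. Lévy's continuity theorem completes the proof of Theorem 2. ∎

**Averaging.** The set $X^{(l)}$ has link $\rho^{\theta^l}$. By Part A, for $\theta$ outside a countable set, $\alpha$ is regular for all these links. For fixed $k$, their maximizers tend to $q^*$ as $\theta\to1$.

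Drop the index $i$ and put $q=q_i^*$. Write $\approx$ and $\gtrsim$ for relations whose errors vanish as $N\to\infty$, then $\theta\to1$, then $k\to\infty$.

Theorem 2 gives $|J^{(l)}\cdot B|\approx q$. For $l'>l$, the student $J^{(l')}$ is computed from $X^{(l+1)}$ and independent noise. So (D2), applied to $X^{(l)}$, gives $|J^{(l)}\cdot J^{(l')}|\approx q$. Thus $M=k^{-1}\sum_lJ^{(l)}J^{(l)T}$ satisfies

$$B^TMB\approx q^2,\qquad\mathrm{tr}\,M^2\approx q^2.$$

Choose signs so that $v=k^{-1}\sum_l\pm J^{(l)}$ has $v\cdot B\approx q$. Applying (10) to each of the $2^k$ normalized signed sums gives $|v|^2\gtrsim q$. By Jensen's inequality, $v^TMv\ge|v|^4$.

So the leading eigenvalue of $M$ is $\gtrsim q$. In view of $\mathrm{tr}\,M^2\approx q^2$, it is $\approx q$ and all other eigenvalues are $\approx0$. Then $B^TMB\approx q^2$ gives $(\bar J\cdot B)^2\approx q$, which is Theorem 3. ∎
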